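# The minimax regret of sparse bandits with long-term memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm has *long-term memory* if it performs better when the best arm, although it changes often, keeps returning to a small set. Zheng, Luo, Diakonikolas and Wang (2019) obtained the first guarantee of this kind, of order $T^{2/3}$ for sparse losses, and left the best achievable rate open. We determine this rate against adaptive adversaries, in all parameters and up to one logarithmic factor. With $K$ arms, $T$ rounds, $\rho$-sparse losses, and comparators with $S$ segments and $n$ distinct arms, it is
$$\min\Big\{T,\ \sqrt{SKT},\ \sqrt{nKT}+(\rho nST^2)^{1/3}\Big\}.$$
In particular, the exponent $2/3$ cannot be improved. Our algorithm takes $O(K)$ time per round and does not need to know the sparsity. We also find the rate under every $\ell_p$ constraint on the losses. It equals the sparse rate for $p\le3$ and changes for $p>3$.

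## 1 Introduction

Online platforms choose among large catalogues of items whose appeal varies over time. Few items earn any reward at a given moment, and the most rewarding item is often one that has already been the best before. Switching regret, the usual criterion for changing environments, ignores both facts. Against sequences of arms with $S$ segments, its minimax value is $\sqrt{SKT}$ up to logarithms (Auer et al., 2002). The learner thus pays for all $K$ arms after every switch.

Under full information, this repeated cost can be avoided when the comparator uses only $n$ distinct arms (Bousquet and Warmuth, 2002). Zheng et al. (2019) brought the question to bandits. They showed that sparsity alone does not improve on $\sqrt{SKT}$, but that sparsity and memory together do. For constant $n$ and constant sparsity, their regret is
$$O\big(S^{1/3}T^{2/3}+K^3\ln T\big).\tag{1}$$
This bound has no matching lower bound, and it is vacuous once $K\ge T^{1/3}$. It was unclear whether the unusual exponent $2/3$ belongs to the problem or to the algorithm.

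We show that it belongs to the problem. As in the protocol of Zheng et al., the environment chooses its losses round by round, and we place no restriction on how it uses the past.

The first difficulty is that a comparator with few arms seems easy to identify. An environment can conceal it among decoys, but sparsity limits how many decoys are rewarding at once. Moreover, the learner could profit from the decoys. We use short opportunities that lose their advantage when they are first taken. Balancing their number against the sparsity produces the cube root.

The second difficulty is that the learner must decide which arms deserve continued attention, when their losses may have very different magnitudes. We keep a tentative range for each arm and check it with rare random audits. A cubic update makes the ranges small in aggregate, while keeping the total violation of each range small.

We make two contributions. **(1)** We prove a lower bound in all parameters. It shows that the first term of (1) is unavoidable for large enough $K$, and that memory is useless for unrestricted losses, even when $n=2$. **(2)** We match this bound with an efficient algorithm. The guarantee holds with high probability, against comparators chosen in hindsight, and under all $\ell_p$ constraints at once. It replaces the term $K^3\ln T$ by the optimal $\sqrt{nKT}$, up to a logarithm.

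Sec. 2 reviews earlier work. Sec. 3 defines the problem and states the lower bound, and Sec. 4 presents the algorithm. All proofs are in App. B.

## 2 Related work

**Long-term memory.** Tracking a small pool of experts goes back to Bousquet and Warmuth (2002), and the closest work to ours is Zheng et al. (2019). Azizi et al. (2022) study piecewise-stationary bandits with a small set of optimal arms, and improve on $\sqrt{SKT}$ in some regimes without sparsity. Similar savings are known for stochastic contextual bandits with few groups of contexts (Lee et al., 2023; Lu and Zhang, 2026). The mean rewards in these three works do not react to the learner's pulls.

**Sparse bandits.** Kwon and Perchet (2016) studied static regret with sparse outcomes, and Bubeck et al. (2018) obtained $O(\sqrt{\rho T\ln K}+K\ln T)$. For switching regret with no limit on $n$, Zheng et al. (2019, Theorem 6) proved a lower bound of order $\sqrt{SKT}$ with 2-sparse losses. Our term $\sqrt{nKT}$ is essentially that bound with $n$ segments. The new part of our lower bound is its dependence on $S$ when $n\ll S$.

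**Adaptive adversaries.** Hiding a good arm in a short interval is a standard device (Daniely et al., 2015; Zheng et al., 2019). Marinov and Zimmert (2021) use an adversary that reacts to exploration to rule out optimal switching regret for unknown $S$. Zhang (2026) shows that this guarantee is attainable against oblivious adversaries. Our construction also uses hidden intervals and reacts to exploration, but it applies when all parameters are known.

**Algorithmic tools.** We build on fixed share (Herbster and Warmuth, 1998) and its bandit version (Auer et al., 2002). Our estimator is a logarithmic form of implicit exploration (Neu, 2015; see also Audibert and Bubeck, 2010). Arm-dependent ranges appear in Bubeck et al. (2019), clipping at a learned scale in Cutkosky (2019), and extra exploration for an unknown range in Hadiji and Stoltz (2023). Restarting on the gap between loss and mix loss follows van Erven et al. (2011). To these tools we add the cubic range update and its analysis.

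## 3 Long-term memory with sparse losses

### 3.1 Framework

There are $K$ arms and $T$ rounds. In round $t$, the adversary chooses $\ell_t\in[-1,1]^K$, possibly at random and as a function of the past. Simultaneously, the learner chooses an arm $I_t$. It then suffers and observes $\ell_t(I_t)$. Negative losses are rewards.

Let $\mathcal U$ be the set of sequences $u\in[K]^T$ with at most $S-1$ switches and at most $n$ distinct arms. We assume $2\le n\le\min\{S,K\}$ and $3\le S\le T$. The regret against $u$ after $t$ rounds is
$$\mathrm{Reg}_t(u)=\sum_{s=1}^t\big(\ell_s(I_s)-\ell_s(u_s)\big).$$
Zheng et al. measure $\mathbb E[\mathrm{Reg}_T(u)]$ for a fixed $u$. We prove our lower bound for this quantity, and our upper bound for $\max_{u\in\mathcal U}\mathrm{Reg}_T(u)$. The rate is therefore the same for both criteria.

### 3.2 $(p,\rho)$-sparse losses

**Definition 1.** Let $p\in[0,\infty)$ and $\rho\ge1$. With the convention $0^0=0$, the losses are *$(p,\rho)$-sparse* if
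$$\frac1T\sum_{t=1}^T\sum_{a=1}^K|\ell_t(a)|^p\le\rho .$$

The case $p=0$ includes the setting of Zheng et al., in which every loss vector has at most $\rho$ nonzero entries. The condition weakens as $p$ grows, and it always holds for $\rho=K$.

Write $\bar p=\max\{p,3\}$ and define
$$B=\min\{T,\sqrt{SKT}\},\qquad M=B^{1-3/\bar p}\,(\rho nST^2)^{1/\bar p},\qquad \Psi_{p,\rho}=\min\{B,\ \sqrt{nKT}+M\}.$$
Here $B$ is the rate without memory. For $p\le3$, we have $M=(\rho nST^2)^{1/3}$.

### 3.3 Limits of long-term memory

**Theorem 1.** *For every learner, there are an adaptive adversary and a fixed $u\in\mathcal U$ such that*
$$\mathbb E[\mathrm{Reg}_T(u)]\ge\Psi_{p,\rho}/2048 .$$
*The losses lie in $[-1,0]$ and satisfy $\sum_a|\ell_t(a)|^p\le\rho$ in every round.*

**Three regimes.** For $p\le3$, let $K_*=(\rho^2n^2T/S)^{1/3}$. Up to constants and the cap at $T$, the rate is as follows.

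| Number of arms | Rate |
|---|---|
| $K\le K_*$ | $\sqrt{SKT}$ |
| $K_*\le K\le (S/n)K_*$ | $(\rho nST^2)^{1/3}$ |
| $K\ge (S/n)K_*$ | $\sqrt{nKT}$ |

The threshold $K_*$ is the number of decoys that the adversary can afford. Zheng et al. illustrate (1) with $S=T^{7/10}$ and $K=T^{3/10}$, where it gives $O(T^{9/10}\ln T)$. Theorem 1 shows that $T^{9/10}$ is optimal in this example.

**Memory without sparsity.** For $\rho=K$, we have $M\ge B$ and hence $\Psi_{p,\rho}=B$. Comparators that alternate between two arms are then as hard as arbitrary ones, up to logarithms.

**The exponent $p=3$.** Scaling all losses by $\sigma$ scales the regret by $\sigma$, and allows $\sigma^{-p}$ times as many nonzero entries. The cube-root term is thus multiplied by $\sigma^{1-p/3}$. Many small losses are harder than a few large ones only when $p>3$.

## 4 Attaining the minimax rate

### 4.1 Ranges and audits

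Suppose that the losses of each arm $a$ were known to lie in $[-m(a),m(a)]$. We could apply importance weighting to the nonnegative quantity $\ell_t(a)+m(a)$. The factor $K$ in the usual analysis would then become $\sum_a m(a)^2$.

We learn substitutes for these ranges from *audits*, which are rare rounds in which a uniformly random arm is played. When an audit finds a reward $x>m(a)$, we add $x^3$ to $m(a)^2$.

This update has two effects. Since $x^3\ge x\,m(a)^2$, it multiplies $m(a)^2$ by at least $1+x$. The audited violations of one arm therefore have a logarithmic sum. At the same time, $\sum_a m(a)^2$ is bounded by a small random sample of the cubed losses. Only the violations of the comparator's $n$ arms enter the regret.

### 4.2 The TARE algorithm

Fix a confidence parameter $\delta\in(0,1)$, and let
$$L=\ln(8KT^2/\delta),\qquad \Gamma_0=3L\sqrt{(nK+S)T}.$$
TARE (Tracking with Audited Range Estimates) takes a target regret $\Gamma\in[\Gamma_0,T]$ and sets
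$$\epsilon=\frac\Gamma T,\qquad \eta=\frac{SL}\Gamma,\qquad \gamma=\frac{nL}\Gamma,\qquad \kappa=1-K\gamma .$$
Since $L\ge4$ and $\Gamma_0\le\Gamma\le T$, we have
$$\max\{\eta,K\gamma\}\le\frac{\Gamma}{9LT}\le\frac1{36}.\tag{2}$$

**Algorithm 1: TARE$(\Gamma)$.** Start from $w_1(a)=1/K$ and $m_1(a)=0$ for all $a$, and from $G_0=0$. In round $t$:

1. With probability $K\gamma$, *audit*: draw $I_t$ uniformly. Otherwise draw $I_t\sim w_t$. Let $\chi_t(a)=1$ if the round is not an audit and $I_t=a$, and let $\chi_t(a)=0$ otherwise.
2. With $y_t(a)=\ell_t(a)\mathbf 1\{|\ell_t(a)|>\epsilon\}$ and $z_t(a)=\max\{y_t(a)+m_t(a),0\}$, compute
$$f_t(a)=\frac{e^{\eta m_t(a)}}{1+\eta z_t(a)\chi_t(a)/(\kappa w_t(a))},\qquad Z_t=\sum_a w_t(a)f_t(a).$$
3. Update the weights: $w_{t+1}(a)=\big(1-\tfrac1T\big)\,w_t(a)f_t(a)/Z_t+\tfrac1{KT}$.
4. If the round is an audit and $-\ell_t(I_t)>\max\{m_t(I_t),\epsilon\}$, set $m_{t+1}(I_t)^2=m_t(I_t)^2+|\ell_t(I_t)|^3$. All other ranges stay unchanged.
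5. Update the *certificate*: $G_t=G_{t-1}+\ell_t(I_t)+\eta^{-1}\ln Z_t$.

Step 2 needs $z_t(a)$ only when $\chi_t(a)=1$, so the algorithm uses only bandit feedback.

### 4.3 Analysis

The following quantities appear only in the analysis:
$$\Delta=\frac{\Gamma}{\min\{T,L\sqrt{SKT}\}},\qquad Q_t=\sum_{s\le t}\sum_a|\ell_s(a)|^3\,\mathbf 1\{|\ell_s(a)|>\Delta\}.$$

**Theorem 2.** *Against any adaptive adversary, with probability at least $1-\delta/T$, TARE$(\Gamma)$ satisfies the following for all $t\le T$:*

- *(Validity) $\mathrm{Reg}_t(u)\le G_t+12\Gamma$ for every $u\in\mathcal U$.*
- *(Size) $G_t\le7\Gamma+12\,nSTL^2\,Q_t/\Gamma^2$.*

Neither statement assumes sparsity. The first shows that the observable quantity $G_t$ controls the regret. The second shows that $G_t$ is small when large losses are rare. The learner can therefore detect that its target is too low.

### 4.4 Full algorithm

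**Algorithm 2.** Start with $\Gamma=\Gamma_0$. Run TARE$(\Gamma)$ until its certificate exceeds $8\Gamma$, then restart it from scratch with $\Gamma$ doubled. If $\Gamma>T$, play arbitrarily until the end.

**Theorem 3.** *Against any adaptive adversary, Algorithm 2 has the following guarantee with probability at least $1-\delta$. For every $(p,\rho)$ such that the realized losses are $(p,\rho)$-sparse,*
$$\max_{u\in\mathcal U}\mathrm{Reg}_T(u)\le504\,L\,\Psi_{p,\rho}.$$

The regret never exceeds $2T$. Taking $\delta=1/T$ and using Theorem 1 gives the characterization.

**Corollary 4.** *There are universal constants $c,C>0$ such that*
$$c\,\Psi_{p,\rho}\ \le\ \inf\sup\max_{u\in\mathcal U}\mathbb E[\mathrm{Reg}_T(u)]\ \le\ \inf\sup\mathbb E\Big[\max_{u\in\mathcal U}\mathrm{Reg}_T(u)\Big]\ \le\ C\,\Psi_{p,\rho}\ln(KT).$$
*The infimum is over learners, and the supremum is over adaptive adversaries with $(p,\rho)$-sparse losses.*

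## 5 Conclusion

We determined the minimax regret of sparse bandits with long-term memory, up to a factor $\ln(KT)$. The $T^{2/3}$ rate comes from the limited number of decoys that a sparse adversary can maintain, and it persists for all $\ell_p$ constraints with $p\le3$. Our algorithm adapts to $p$ and $\rho$ but takes $n$ and $S$ as inputs. Our lower bound uses the adversary's ability to react, and we do not claim it for losses fixed in advance.

## A Extension to policy classes

The upper bound extends to contextual bandits with a finite class $\Pi$, where policy $\pi$ recommends arm $\pi_t$ in round $t$. Set $S=\max\{1,\ln|\Pi|\}$, and replace the fixed-share weights by
$$w_t(a)\propto\sum_{\pi:\,\pi_t=a}\ \prod_{s<t}f_s(\pi_s).$$
Identity (6) below then holds with $\mu$ uniform on $\Pi$, and $\mu(\pi)\ge e^{-SL}$. Every recommended arm has positive weight. The proof of Theorem 2 uses no other property of the weights, so (9) also holds.

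For $(p,\rho)$-sparse losses with $p\le3$, and with probability at least $1-\delta$, the regret against every policy that uses at most $n$ arms is therefore
$$O\Big(L\sqrt{(nK+S)T}+L\,(\rho nST^2)^{1/3}\Big).$$
Thus $K$ no longer multiplies $\ln|\Pi|$.

## B Proofs

### B.1 Useful lemmas

Let $\mathbb E_t$ denote expectation given the past and $\ell_t$, before the learner's draws in round $t$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ stays below $e^L$ at all times with probability at least $1-e^{-L}$.

**Lemma 5.** *Let $X_t\in[0,1]$ be determined by the end of round $t$. Each of the following holds with probability at least $1-e^{-L}$, simultaneously for all $t$:*
$$\text{(a)}\ \ \sum_{s\le t}X_s\le2\sum_{s\le t}\mathbb E_sX_s+L,\qquad\qquad\text{(b)}\ \ \sum_{s\le t}\mathbb E_sX_s\le2\sum_{s\le t}X_s+2L.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{s\le t}(X_s-2\mathbb E_sX_s)$ and $\exp\sum_{s\le t}(\frac12\mathbb E_sX_s-X_s)$ are supermartingales. Apply Ville's inequality. ∎

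Define the *clipped loss* and the *violation* of arm $a$ by
$$c_t(a)=z_t(a)-m_t(a)=\max\{y_t(a),-m_t(a)\},\qquad x_t(a)=|\ell_t(a)|\,\mathbf 1\big\{-\ell_t(a)>\max\{m_t(a),\epsilon\}\big\}.$$
Then $|c_t(a)|\le1$ and
$$\ell_t(a)-\epsilon\ \le\ c_t(a)\ \le\ \ell_t(a)+\epsilon+x_t(a).\tag{3}$$
Indeed, if $y_t(a)\ge-m_t(a)$, then $c_t(a)=y_t(a)$ is within $\epsilon$ of $\ell_t(a)$. Otherwise $\ell_t(a)=y_t(a)<c_t(a)\le0=\ell_t(a)+x_t(a)$.

**Lemma 6.** *For every arm with $w_t(a)>0$, we have $\mathbb E_t[1/f_t(a)]\le e^{\eta c_t(a)}$. Moreover,*
$$\mathbb E_tZ_t\le1-\eta\langle w_t,c_t\rangle+\eta^2+2\eta^2\sum_az_t(a)^2.\tag{4}$$

*Proof.* We omit $t$ and $a$. Since $\mathbb E\chi=\kappa w$, we have $\mathbb E[1/f]=e^{-\eta m}(1+\eta z)\le e^{\eta c}$. Next,
$$\mathbb Ef=e^{\eta m}\Big(1-\frac{\kappa w\,\eta z}{\kappa w+\eta z}\Big)\le e^{\eta m}\Big(1-\eta z+\frac{\eta^2z^2}{\kappa w}\Big).$$
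A range is updated only while it is below $1$, so $m^2\le2$. By (2), $e^{\eta m}/\kappa\le2$. Therefore
$$w\,\mathbb Ef\le we^{-\eta c}+2\eta^2z^2\le w(1-\eta c+\eta^2)+2\eta^2z^2 .$$
Summing over arms gives (4). ∎

**Lemma 7.** *With probability at least $1-Ke^{-L}$, every arm $a$ satisfies*
$$\sum_{t\le T}x_t(a)\le8\Gamma/n.\tag{5}$$

*Proof.* Fix $a$. Let $X_t=x_t(a)$ if round $t$ audits $a$, and let $X_t=0$ otherwise. Then $\mathbb E_tX_t=\gamma x_t(a)$ and $m_{t+1}(a)^2=m_t(a)^2+X_t^3$.

The first positive $X_t$ is at most $1$ and raises the squared range above $\epsilon^3$. Each later positive $X_t$ exceeds $m_t(a)$, so it multiplies the squared range by at least $1+X_t\ge2^{X_t}$. The squared range never exceeds $2$, and $\epsilon\ge1/T$. Hence
$$\sum_tX_t\le1+\log_2(2/\epsilon^3)\le2+3\log_2T\le3L.$$
Lemma 5(b) gives $\gamma\sum_tx_t(a)\le8L$, which is (5). A union bound over arms concludes the proof. ∎

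### B.2 Proof of Theorem 1

All regimes follow from one construction.

**Lemma 8.** *Let $d,s\ge1$ and $1\le h\le k\le K-1$ be integers. For every learner, there are an adaptive adversary and a fixed sequence $u$ such that:*

- *every loss vector lies in $\{0,-\frac12,-1\}^K$ and has at most $d$ nonzero entries;*
- *$u$ has at most $2s$ switches and at most $1+\min\{h,s\}$ distinct arms;*
- *$\mathbb E[\mathrm{Reg}_T(u)]\ge\frac1{128}\min\{T,\ \sqrt{skT},\ dhT/k\}$.*

*Proof.* Set
$$\theta=\tfrac14\min\Big\{1,\sqrt{\tfrac{sk}T},\tfrac{dh}k\Big\},\qquad q=\frac\theta h,\qquad \lambda=\min\Big\{T,\Big\lfloor\frac k{2\theta}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac T\lambda\Big\rfloor .$$
Then $q\le\theta\le\frac14$, $qk/d\le\frac14$, $\lambda\theta\le k/2$ and $J\lambda\ge T/2$. We also have $\theta J\le s/2$. This is clear if $\lambda=T$. Otherwise $\lambda\ge k/(4\theta)$, so $\theta J\le4\theta^2T/k\le s/4$.

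**The adversary.** Call one arm the *default*, and call $k$ other arms *candidates*. Divide time into $J$ slots of length $\lambda$. All losses are zero in the leftover rounds.

In each slot, independently draw $Y\in\{0,1\}^k$ with i.i.d. Bernoulli$(q)$ entries. Let $X=Y$ if $\sum_aY_a\le d$, and let $X=0$ otherwise. Candidate $a$ is *active* in the slot if $X_a=1$. Define nominal losses $\bar\ell_t$ as follows:

- The default has loss $-\frac12$.
- An active candidate has loss $-1$ up to and including its first pull in the slot, and $-\frac12$ afterwards.
- Every other arm has loss $0$.

To obtain $\ell_t$, toss a fresh fair coin. On heads keep only the default's entry of $\bar\ell_t$, and on tails keep only the other entries. The remaining entries are set to zero, so at most $d$ entries are nonzero. The coin is independent of $\bar\ell_t$, of $I_t$, and of the comparator defined next. The expected regret is thus half the expected nominal regret.

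**The comparator.** Draw a uniformly random set $C$ of $h$ candidates, independently of everything else. A slot is *eligible* if $C$ contains an active arm. The comparator *uses* the first $s$ eligible slots, or all of them if there are fewer. Throughout a used slot, it plays the active arm of $C$ with the smallest index. At all other times it plays the default.

This sequence has the required numbers of switches and arms. It depends only on $C$ and the vectors $Y$.

**The cost of searching.** Fix a slot. Let $N$ be the number of distinct candidates that the learner pulls in it, and let $H$ be the number of those that are active. For any set $A$ of candidates, any candidate $a\notin A$ and any $\xi\in\{0,1\}^A$,
$$\mathbb P(X_a=1,\ X_A=\xi)=q\,\mathbb P\Big(Y_A=\xi,\ \sum_{b\ne a}Y_b\le d-1\Big)\le q\,\mathbb P(X_A=\xi).$$
The inequality holds because $\sum_{b\ne a}Y_b\le d-1$ implies $X=Y$.

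Condition on the earlier slots, the coins and the learner's random seed, all of which are independent of $X$. The learner's choices then depend on $X$ only through the candidates it has already pulled. By the last display, each newly pulled candidate is active with conditional probability at most $q$. Hence $\mathbb EH\le q\,\mathbb EN$.

Relative to the default, the first pull of an active candidate costs $-\frac12$, and the first pull of an inactive one costs $\frac12$. Every other pull has nonnegative cost. The learner's expected nominal loss in the slot thus exceeds the default's by at least
$$\mathbb E[N/2-H]\ge\mathbb EN/4 .$$

**The comparator's gain.** Given $C$, slots are eligible independently, each with probability at most $hq=\theta$.

For $a\in C$, consider the event that $Y_a=1$, that $Y_b=0$ for all other $b\in C$, and that $\sum_{b\ne a}Y_b<d$. These $h$ events are disjoint, and each implies eligibility. By a union bound and Markov's inequality, each has probability at least $q(1-\theta-qk/d)\ge q/2$. The slot is therefore eligible with probability at least $\theta/2$.

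Since $\theta J\le s/2$, fewer than $s$ earlier slots are eligible with probability at least $\frac12$. So the slot is used with probability at least $\theta/4$.

The interaction does not depend on $C$. The probability that the learner pulls an active arm of $C$ in the slot is thus at most $(h/k)\,\mathbb EH\le\theta\,\mathbb EN/k$.

The comparator's nominal loss never exceeds the default's. It is smaller by $\lambda/2$ when the slot is used and no active arm of $C$ is pulled. Its expected gain over the default is therefore at least
$$\frac\lambda2\Big(\frac\theta4-\frac{\theta\,\mathbb EN}k\Big)\ge\frac{\lambda\theta}8-\frac{\mathbb EN}4 .$$

**Conclusion.** Adding the two estimates, each slot contributes at least $\lambda\theta/8$ to the expected nominal regret. The expected regret is thus at least $J\lambda\theta/16\ge\theta T/32$. Some realization of $C$ and of the vectors $Y$ attains this value conditionally. Fixing it makes $u$ deterministic. ∎

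We now prove the theorem. Let $s_0=\lfloor(S-1)/2\rfloor$, so that $2s_0\le S-1$ and $s_0\ge S/4$.

**Step 1.** Apply Lemma 8 with $d=1$, $h=k=K-1$ and $s=\min\{n-1,s_0\}\ge n/4$. The comparator belongs to $\mathcal U$, and the losses satisfy the constraint for every $p$ and $\rho\ge1$. The expected regret is at least $\frac1{512}\min\{T,\sqrt{nKT}\}$.

**Step 2.** For an integer $d\ge1$, let $W=(dnST^2)^{1/3}$ and $k_*=(d^2n^2T/S)^{1/3}\ge1$. Note that $\sqrt{Sk_*T}=dnT/k_*=W$.

Apply Lemma 8 with $s=s_0$, $k=\min\{K-1,\lceil k_*\rceil\}$ and $h=\min\{n-1,k\}$. The comparator belongs to $\mathcal U$. Since $\min\{K/2,k_*\}\le k\le2k_*$, we have
$$\sqrt{skT}\ge\min\{\sqrt{SKT/8},\ W/2\},\qquad dhT/k\ge\min\{T,\ W/4\}.$$
The expected regret is thus at least $\frac1{512}\min\{B,W\}$.

**Step 3.** For $\sigma\in(0,1]$, take $d=\lfloor\rho\sigma^{-p}\rfloor\ge\rho\sigma^{-p}/2$ in Step 2 and multiply all losses by $\sigma$. Each loss vector then satisfies $\sum_a|\ell_t(a)|^p\le d\sigma^p\le\rho$. A learner for the scaled losses defines a learner for the unscaled ones, so the expected regret is at least $\frac\sigma{512}\min\{B,W\}$.

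- If $p\le3$, take $\sigma=1$. Then $W\ge M/2$.
- If $p>3$, take $\sigma^p=\min\{1,\rho nST^2/B^3\}$. Then $W^3\ge B^3/2$ and $\sigma B=\min\{B,M\}$.

In both cases, the expected regret is at least $\frac1{1024}\min\{B,M\}$.

Finally, $\Psi_{p,\rho}\le\min\{T,\sqrt{nKT}\}+\min\{B,M\}$. One of Steps 1 and 3 therefore gives at least $\Psi_{p,\rho}/2048$. ∎

### B.3 Proof of Theorem 2

**Validity.** Let $\mu$ be the law on $[K]^T$ of the Markov chain that starts from a uniform arm and, at each step, redraws a uniform arm with probability $1/T$. Step 3 of Algorithm 1 is the normalized forward recursion of this chain. By induction on $t$,
$$\prod_{s\le t}Z_s=\sum_u\mu(u)\prod_{s\le t}f_s(u_s).\tag{6}$$
Every $u\in\mathcal U$ satisfies
$$\mu(u)\ge K^{-1}(KT)^{-(S-1)}(1-1/T)^{T-1}\ge(KT)^{-S}\ge e^{-SL}.$$

By Lemma 6, the process
$$\sum_u\mu(u)\prod_{s\le t}\frac{e^{-\eta c_s(u_s)}}{f_s(u_s)}$$
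is a nonnegative supermartingale starting at $1$. With probability at least $1-e^{-L}$, it stays below $e^L$. On this event, for all $t$ and all $u\in\mathcal U$,
$$-\sum_{s\le t}\ln f_s(u_s)\le\eta\sum_{s\le t}c_s(u_s)+SL+L .$$
Keeping only the term $u$ in (6), and using $(2SL+L)/\eta\le3\Gamma$, we obtain
$$-\frac1\eta\sum_{s\le t}\ln Z_s\le\sum_{s\le t}c_s(u_s)+3\Gamma .$$

The sequence $u$ uses at most $n$ arms. By (3) and Lemma 7,
$$\sum_{s\le t}c_s(u_s)\le\sum_{s\le t}\ell_s(u_s)+\Gamma+8\Gamma .$$
Combining the last two inequalities with the definition of $G_t$ gives $\mathrm{Reg}_t(u)\le G_t+12\Gamma$.

**Size.** We have $\mathbb E_s\ell_s(I_s)\le\langle w_s,\ell_s\rangle+2K\gamma$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-L}$, for all $t\le T$,
$$\sum_{s\le t}\ell_s(I_s)\le\sum_{s\le t}\langle w_s,\ell_s\rangle+2K\gamma T+\sqrt{2TL}.$$

Next, apply Ville's inequality to $\prod_{s\le t}Z_s/\mathbb E_sZ_s$, and use $\ln x\le x-1$ together with (4) and (3). With probability at least $1-e^{-L}$, for all $t\le T$,
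$$\frac1\eta\sum_{s\le t}\ln Z_s\le-\sum_{s\le t}\langle w_s,\ell_s\rangle+\epsilon T+\eta T+\frac L\eta+2\eta\sum_{s\le t}\sum_az_s(a)^2.$$

By (2), $2K\gamma T+\eta T\le\Gamma/12$. We also have $\sqrt{2TL}\le\Gamma/3$, $\epsilon T=\Gamma$ and $L/\eta\le\Gamma$. Adding the two displays and using $z^2\le2y^2+2m^2$ gives
$$G_t\le3\Gamma+4\eta\sum_{s\le t}\sum_a\big(y_s(a)^2+m_s(a)^2\big).\tag{7}$$

It remains to bound the two sums. Note that $\Delta\ge\epsilon$, and let $\iota=\mathbf 1\{\Delta>\epsilon\}$. Split the losses at magnitude $\Delta$. Since $1/\Delta\le T/\Gamma\le\gamma T$,
$$\sum_{s\le t}\sum_ay_s(a)^2\le\iota KT\Delta^2+\gamma TQ_t .$$

Call a range update *small* if the observed loss has magnitude at most $\Delta$, and *large* otherwise. Small updates can occur only when $\iota=1$. Just before a small update the range is below $\Delta$, so just after it the squared range is at most $2\Delta^2$. Considering the last small update of an arm, its squared range is at most $2\iota\Delta^2$ plus the sum of its large updates.

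Apply Lemma 5(a) to
$$X_s=|\ell_s(I_s)|^3\,\mathbf 1\{\text{round }s\text{ is an audit and }|\ell_s(I_s)|>\Delta\},$$
for which $\sum_{s\le t}\mathbb E_sX_s=\gamma Q_t$. With probability at least $1-e^{-L}$, for all $s\le t\le T$,
$$\sum_am_s(a)^2\le2\iota K\Delta^2+2\gamma Q_t+L .$$

Substituting both bounds in (7) yields
$$G_t\le3\Gamma+12\,\iota\eta KT\Delta^2+4\eta TL+12\,\eta\gamma TQ_t.\tag{8}$$
If $\iota=1$, then $\Delta=\Gamma/(L\sqrt{SKT})$ and $\eta KT\Delta^2=\Gamma/L\le\Gamma/4$. By (2), $4\eta TL\le\Gamma$. Since $\eta\gamma=nSL^2/\Gamma^2$, inequality (8) gives the size bound.

The total failure probability is at most $(K+4)e^{-L}\le\delta/T$. ∎

### B.4 Proof of Theorem 3

There are at most $T$ runs of TARE, and each starts at a stopping time. Apply Theorem 2 to each run, conditionally on the past. With probability at least $1-\delta$, its conclusions hold for all runs. This event does not depend on $(p,\rho)$, and we work on it from now on.

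**Regret of one run.** The restriction of $u\in\mathcal U$ to a run has at most $S-1$ switches and at most $n$ arms. Before the last round of a run with target $\Gamma$, the certificate is at most $8\Gamma$. By validity, the regret of the run is at most $8\Gamma+12\Gamma+2\le21\Gamma$. The same bound holds for arbitrary play when $\Gamma>T$.

**Largest target.** Suppose that the losses are $(p,\rho)$-sparse. We show that a run with $\Gamma\ge3L\min\{B,M\}$ is never restarted. By the size bound, it suffices to prove that $12\,nSTL^2Q_t\le\Gamma^3$. Note that $\Delta\ge\Gamma/(LB)$.

If $\Gamma\ge3LB$, then $\Delta>1$ and $Q_t=0$.

Suppose instead that $\Gamma\ge3LM$. Every loss with $\Delta<|\ell|\le1$ satisfies $|\ell|^3\le|\ell|^p\Delta^{3-\bar p}$. Hence $Q_t\le\rho T\,(LB/\Gamma)^{\bar p-3}$, and
$$12\,nSTL^2Q_t\ \le\ 12\,L^{\bar p-1}M^{\bar p}\,\Gamma^{3-\bar p}\ \le\ \frac{12}{3^{\bar p}L}\,\Gamma^3\ \le\ \Gamma^3 .$$

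The last target is therefore at most $\max\{\Gamma_0,\ 6L\min\{B,M\}\}$. The targets double from one run to the next, so
$$\max_{u\in\mathcal U}\mathrm{Reg}_T(u)\le42\max\big\{\Gamma_0,\ 6L\min\{B,M\}\big\}.\tag{9}$$

**Simplification.** Since $S\le T$ and $\rho\ge1$, both $B$ and $(\rho nST^2)^{1/3}$ are at least $\sqrt{ST}$. So is $M$, which is a weighted geometric mean of the two. Thus $\Gamma_0\le3L(\sqrt{nKT}+\min\{B,M\})$, and (9) is at most
$$252\,L\big(\sqrt{nKT}+\min\{B,M\}\big).$$

If $B=\sqrt{SKT}$, then $\sqrt{nKT}\le B$ because $n\le S$, and this expression is at most $504\,L\,\Psi_{p,\rho}$. If $B=T$, the same conclusion follows by taking the minimum with the trivial bound $2T$. ∎
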